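\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Backward-Stable Solution of Markov Decision Processes\\ in Almost-Linear Time by Adaptive Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration solves a Markov decision process (MDP) with $m$ nonzero transition probabilities and discount factor $\gamma$ in about $m/(1-\gamma)$ operations. The known methods that avoid the factor $1/(1-\gamma)$ take time at least quadratic in the number of states. We give a deterministic adaptive aggregation algorithm that avoids both costs. For any MDP and tolerance $\theta$, it runs in time $m^{1+o(1)}\theta^{-2}$. It returns the exact optimal value and an optimal policy of an MDP with the same discount factor, whose transition probabilities are within a factor $1\pm\theta$ of the given ones and whose costs are within $\theta$. No assumption is made on mixing or on the transition graph, and the horizon may be quasi-polynomial in $m$. As a consequence, the given MDP itself is solved to accuracy $\varepsilon/(1-\gamma)$ in time $m^{1+o(1)}\varepsilon^{-2}$ whenever the random outcomes of each action are within a bounded number of steps of one another.
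\end{abstract}

\section{Introduction}

State aggregation tries to speed up dynamic programming by updating many states at once. Chen, Gaebler, Peng, Sun and Ye \cite{chen2021} showed that the groups can be learned during the computation. Their algorithm bins states by their current values, alternates aggregated updates with full Bellman updates, and approaches the optimal value within $2\varepsilon/(1-\gamma)$. They point out that its complexity has the same order as that of value iteration, and they ask whether adaptive aggregation can do better. Behind this lies a basic question: can an MDP be solved in time close to its size, however long the horizon?

We answer yes in the sense of backward error. Given an MDP with $m$ nonzero transition probabilities, our algorithm spends
$$m^{1+o(1)}\,\theta^{-2}$$
operations and solves \emph{exactly} an MDP in which each transition probability has been multiplied by a number in $[1-\theta,1+\theta]$ and each cost has moved by at most $\theta$. The discount factor is unchanged, no transition is created or removed, and rare events stay rare. For comparison, estimating a transition probability to relative accuracy $\theta$ typically takes on the order of $\theta^{-2}$ observations of that transition.

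Each step of the algorithm selects one mega-state and adds the same number to all of its values. Such a step is normally a poor way to move, because a Bellman inequality bounds a second difference of the values, and a jump at the boundary of a mega-state violates it. We introduce a convex penalty that keeps the slack of each inequality above a small multiple of the difference between the values of its outcomes. With this margin the geometry of the problem becomes that of cuts in a graph, so a good mega-state always exists, and a known dynamic graph algorithm finds one. At the end, the margin is absorbed by a relative change of the transition probabilities.

The backward guarantee gives ordinary error bounds in which the local noise of the MDP replaces the horizon in the running time. These cover optimal values, policies, average costs and generative models. In particular, noisy mazes such as those of \cite{chen2021} are solved to the accuracy proved there in almost-linear time, for arbitrary costs and in any dimension.

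\subsection{Related literature}

Error bounds for a fixed aggregation are given in \cite{tsitsiklis1996}. Adding a common correction to adaptively chosen groups of states goes back to Bertsekas and Casta\~non \cite{bertsekas1989}, who use it for policy evaluation. Our updates have this additive form.

To compare running times, write $H=1/(1-\gamma)$ and let $N$ be the number of state-action pairs. Value iteration takes $\tilde O(mH)$ time, and momentum does not help in the worst case \cite{goyal2023}. Variance reduction \cite{sidford2018} has led to the bounds $\tilde O(m+NH^2)$ \cite{jin2024} and $\tilde O(m+\sqrt{mN}\,H)$ \cite{jin2025}. Interior point methods take time $\tilde O(N|\mathcal S|+|\mathcal S|^{2.5})$ \cite{brand2021}, or about that of multiplying $N\times N$ matrices \cite{cohen2019}. See \cite{graur2026} for a recent account. For sparse MDPs all these bounds are at least of order $\min\{mH,m^2\}$. They solve the unperturbed problem, but we know of no better published bound for our guarantee, even for constant $\theta$. A single policy can be evaluated in almost-linear time \cite{cohen2017}.

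The closest work in technique concerns network flows. Chen et al.\ \cite{chen2022} introduced an interior point method that takes many cheap steps measured in an $\ell^1$ norm. Van den Brand et al.\ \cite{brand2024} gave a dual version whose steps shift potentials on a cut; see also \cite{henzinger2023} for Laplacian systems. We use the data structure of \cite{brand2024} as a black box. The lazy updates and the use of an optimal point to certify a descent direction also follow \cite{chen2022,brand2024}. Those methods need each constraint to involve the difference of two potentials, which fails for an expectation. What we add is the penalty that removes this obstacle, its analysis, and the recovery of a nearby MDP.

Componentwise backward error is a classical notion \cite{oettli1964}. Relative perturbations of Markov chains are studied in \cite{ocinneide1993}, and MDPs with interval data in \cite{givan2000}. The spread of the optimal value over the outcomes of an action was proposed in \cite{maillard2014} as a measure of statistical difficulty. Proposition~\ref{prop:value} shows that it also bounds computational difficulty.

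\section{Preliminaries}

\subsection{Markov decision process}

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, costs $r(s,a)\in[0,1]$, transition vectors $P_{s,a}=P(\cdot|s,a)$, and a discount factor $\gamma<1$. The \emph{outcomes} of $(s,a)$ are the states $s'$ with $P(s'|s,a)>0$, and $m\ge2$ is the number of such triples $(s,a,s')$. The Bellman operator is
$$(TV)(s)=\min_a\big(r(s,a)+\gamma P_{s,a}^\top V\big).$$
Its fixed point is $V^*$, and the value of a policy $\pi$ is $V^\pi$. We use two standard facts: $V\le TV$ implies $V\le V^*$, and $\|V-V^*\|_\infty\le H\|TV-V\|_\infty$.

\begin{definition}
A pair $(V,\pi)$ is a \emph{$\theta$-solution} if there are transition probabilities $P'$ and real costs $r'$ with
$$|P'(s'|s,a)-P(s'|s,a)|\le\theta P(s'|s,a),\qquad |r'(s,a)-r(s,a)|\le\theta$$
for all $s,a,s'$, such that $V$ is the optimal value and $\pi$ is an optimal policy of $(\mathcal S,\mathcal A,P',r',\gamma)$.
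\end{definition}

Fix $0<\theta\le1$ and a second tolerance $0<\eta\le\theta/2$. Time means the number of arithmetic operations. As usual for almost-linear graph algorithms, we assume that the data are quasi-polynomially bounded: $H$, $1/\eta$ and the reciprocals of the positive transition probabilities are at most $\exp(\log^{O(1)}m)$. We also assume $\gamma\ge1/2$, since otherwise value iteration needs only $O(m\log(1/\eta))$ time.

\subsection{State aggregation}

We store a value $u(v)$ at each node $v$ of a graph whose nodes include the states. A \emph{mega-state} is a set $C$ of nodes, with indicator vector $\one_C$. An \emph{aggregated update} replaces $u$ by $u+c\one_C$ for a number $c$. Differences within $C$ are preserved, so aggregation causes no rounding error. The mega-state may change at every step.

Given capacities $\omega(e)>0$ on the edges, we measure a change $\Delta$ of the values by
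$$\|\Delta\|_\omega=\sum_{e=\{v,v'\}}\omega(e)\,|\Delta(v)-\Delta(v')|.$$
This seminorm is the integral of its values on the level sets of $\Delta$. A steepest descent direction for it can therefore be taken to be an aggregated update.

\section{Algorithm design}

We first recall how to find good mega-states in a changing graph. We then construct the graph and the objective for an MDP, and state the guarantees.

\subsection{A data structure for choosing mega-states}

The following is the dynamic min-ratio cut data structure of van den Brand, Chen, Kyng, Liu, Meierhans, Probst Gutenberg and Sachdeva, with the step length and the detection threshold both scaled to $\beta$.

\begin{proposition}[{\cite[Section 3]{brand2024}}]\label{prop:ds}
Consider a connected multigraph with $O(m)$ edges, capacities $\omega$, node values $u$, a vector $g$ on the nodes whose entries sum to zero, and a number $\beta>0$. Let the capacities, $\beta$ and their reciprocals be quasi-polynomially bounded. There is a deterministic data structure, with an approximation factor $1\le\alpha\le m^{o(1)}$, that is built in time $m^{1+o(1)}$ and supports each of the following operations in amortized time $m^{o(1)}$.
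\begin{enumerate}
\item Insert or delete an edge, add a multiple of $\one_v-\one_{v'}$ to $g$, or read $u(v)-u(v')$.
\item \textsc{Cut}: select a set $C$, represented implicitly, and return $\hat g=g^\top\one_C$ and $\hat\omega\ge\|\one_C\|_\omega$ such that
$$\frac{\hat g}{\hat\omega}\le\frac1\alpha\,\min_{\Delta\ \mathrm{nonconstant}}\frac{g^\top\Delta}{\|\Delta\|_\omega}.$$
\item \textsc{Shift}: add $(\beta/\hat\omega)\one_C$ to $u$ and report a set of edges. This set contains every edge $e=\{v,v'\}$ for which $\omega(e)(u(v)-u(v'))$ has changed by at least $\beta$ since $e$ was inserted or last reported.
\end{enumerate}
The first $j$ shifts report at most $m^{o(1)}(m+j)$ edges in total.
\end{proposition}

\subsection{Adaptive aggregation with a noise margin}

\paragraph{Binary constraints.}
Let $L=\lceil\log_2m\rceil$. For each pair $(s,a)$, build a full binary tree of height at most $L$ whose leaves are the outcomes of $(s,a)$, and call its root $o_{s,a}$. Leaves are identified with states, so the root is a state if there is only one outcome. The \emph{nodes} are the states and the internal vertices of these trees. We add a sink $\bot$ and measure all values relative to it, so that $u(\bot)=0$.

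We split the inequality $V\le TV$ into constraints of the form
\begin{equation}\label{eq:slack}
x_i(u):=c_i+(1-p_i)\,u(v_i^+)+p_i\,u(v_i^-)-u(v_i)\ \ge\ 0,\qquad 0<p_i\le\tfrac12 .
\end{equation}
We say that $v_i$ \emph{owns} constraint $i$. There are two kinds.
\begin{itemize}
\item An internal vertex owns one constraint. Here $c_i=0$, the nodes $v_i^\pm$ are its children, and $p_i$ is the conditional probability of the less likely child $v_i^-$.
\item A state $s$ owns one constraint for each action $a$. Here $c_i=r(s,a)$, $v_i^+=o_{s,a}$, $v_i^-=\bot$ and $p_i=1-\gamma$.
\end{itemize}
There are exactly $m$ constraints and at most $m$ nodes.

\paragraph{The penalty.}
Put $\delta=\theta/(8L)$ and $\zeta=\eta/(5L)$. The \emph{noise} of constraint $i$ is
$$y_i(u)=\delta\,p_i\big(u(v_i^-)-u(v_i^+)\big).$$
This is the change in the slack $x_i$ when $p_i$ is multiplied by $1+\delta$. Write $z_i=(x_i,y_i)$. Let $U$ be the largest of $100$, $m$, $1/\delta$, $1/\zeta$ and the numbers $1/p_i$, so that $U\ge H$. Set
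$$k=\lceil15\log_2U\rceil,\qquad \lambda=2^{-k}U^{-9},\qquad
\psi(x,y)=\frac{(x^2+y^2+\zeta^2)^{k+1}}{x^{2k}}\quad(x>0).$$
The algorithm minimizes
\begin{equation}\label{eq:Psi}
\Psi(u)=\sum_{v}\big(H-u(v)\big)+\lambda\sum_i\psi(z_i(u)).
\end{equation}
The first sum pushes all values up. The penalty $\lambda\psi$ is negligible when $x\ge\sqrt{y^2+\zeta^2}$ and prohibitive when $x\le\frac12\sqrt{y^2+\zeta^2}$. Each node therefore rises until one of its constraints has slack comparable to its noise.

\paragraph{The iteration.}
We add a logarithmic barrier and halve its weight $\mu$ from one phase to the next. Define
$$\Phi_\mu(u)=\frac{\Psi(u)}\mu+\sum_i\ln\frac{U^5}{x_i(u)},\qquad
f_\mu(z)=\frac{\lambda\psi(z)}\mu+\ln\frac{U^5}x,\qquad
\omega(z)=\frac{\sqrt{1+\lambda\psi(z)/\mu}}{x}.$$
Thus $f_\mu$ is the contribution of one constraint to $\Phi_\mu$, and $\omega$ is the capacity we give it. The remaining parameters are
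$$K=100k^2,\qquad\kappa=\frac{\delta}{16\alpha K^2},\qquad\beta=\frac{\kappa}{16K}.$$

The data structure sees constraint $i$ as it was at its last refresh (Algorithm~\ref{alg:refresh}). The gradient of $f_\mu(z_i(u))$ is a combination of $\one_{v_i^+}-\one_{v_i}$ and $\one_{v_i^-}-\one_{v_i^+}$, so a refresh takes $O(1)$ operations of the data structure. Loops are omitted from the graph. The graph is connected, since every node has a path to $\bot$.

\begin{algorithm}[ht]
\caption{Refreshing constraint $i$}\label{alg:refresh}
\begin{algorithmic}[1]
\State Set $\bar z_i=z_i(u)$ and $\bar\omega_i=\omega(\bar z_i)$.
\State Replace the edges of constraint $i$ by $\{v_i,v_i^+\}$ with capacity $\bar\omega_i$ and $\{v_i^+,v_i^-\}$ with capacity $p_i\bar\omega_i$.
\State Replace its contribution to $g$ by the current gradient of $f_\mu(z_i(u))$ with respect to $u$.
\end{algorithmic}
\end{algorithm}

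At the end we absorb the slack of each internal vertex by changing its probability to
\begin{equation}\label{eq:tilt}
p_i'=p_i\Big(1-2\delta\,\operatorname{sign}(y_i)\min\Big\{1,\frac{x_i}{2|y_i|}\Big\}\Big),
\end{equation}
with $p_i'=p_i$ if $y_i=0$. Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[ht]
\caption{Adaptive Aggregation with a Noise Margin}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $P$, $r$, $\gamma$, $\theta$, $\eta$
\State Set $u(v)=-2LH-\operatorname{height}(v)$ for every node, where states have height $0$. Set $\mu=2U^2$.
\Repeat
\State Set $\mu=\mu/2$ and $g=-\mu^{-1}\sum_v(\one_v-\one_\bot)$.
\State Build the data structure with the values $u$, adding every constraint by Algorithm~\ref{alg:refresh}.
\While{\textsc{Cut} returns $\hat g/\hat\omega\le-\kappa$}
\State \textsc{Shift}, then refresh every constraint that has a reported edge.
\EndWhile
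\Until{$8m\mu\le\zeta$}
\State Let $V$ be the restriction of $u$ to $\mathcal S$.
\State Let $P'_{s,a}$ be the distribution on the leaves of the tree of $(s,a)$ given by \eqref{eq:tilt}.
\State Let $\pi(s)$ minimize $r(s,a)+\gamma P'^{\top}_{s,a}V$.
\State Set $r'(s,\pi(s))=V(s)-\gamma P'^{\top}_{s,\pi(s)}V$, and $r'=r$ on all other pairs.
\State Output: $V$, $\pi$, $P'$, $r'$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}

All proofs are in the appendix. Our main result is the following.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in time $m^{1+o(1)}\theta^{-2}$ and returns a $\theta$-solution $(V,\pi)$, together with an MDP $(P',r')$ that certifies it. Moreover $V\le TV$, $\|V\|_\infty\le H$, and
\begin{equation}\label{eq:cost}
0\le r(s,a)-r'(s,a)\le\tfrac\theta4(1-\gamma)\|V\|_\infty+\eta\qquad\text{for all }s,a.
\end{equation}
\end{theorem}

The horizon and $\eta$ enter the running time only through their logarithms. In goal-directed problems, where $\|V\|_\infty$ is much smaller than $H$, the change of the costs can thus be made negligible.

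We next bound the error in the given MDP. Let
$$\sigma=\max_{s,a}\sum_{s'}P(s'|s,a)\,\big|V^*(s')-P_{s,a}^\top V^*\big|.$$
This is at most the largest standard deviation of $V^*$ over one transition.

\begin{proposition}\label{prop:value}
The output satisfies $0\le V^*-V\le\theta(1+\sigma)/(1-\gamma)$. Hence error $\varepsilon/(1-\gamma)$ is attained in time $m^{1+o(1)}(1+\sigma)^2\varepsilon^{-2}$ by taking $\theta=\varepsilon/(1+\sigma)$.
\end{proposition}

For policies we use a condition on the transitions alone. Call the noise \emph{$\tau$-local} if, for any two outcomes $s',s''$ of the same pair $(s,a)$, some policy reaches $s''$ from $s'$ in expected time at most $\tau$. The moves themselves need not be reversible, and a deterministic MDP has $\tau=0$.

\begin{proposition}\label{prop:policy}
If the noise is $\tau$-local, then
$$V\le V^*\le V^\pi\le V+\frac{\theta(1+\tau)}{1-\gamma}.$$
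If also every state can be reached from every other in expected time at most $D$, then the long-run average cost of $\pi$ is within $\theta(1+\tau)+2D(1-\gamma)$ of the optimum.
\end{proposition}

Choosing $1-\gamma$ of order $\varepsilon/D$ gives an $\varepsilon$-optimal policy for the average-cost problem in time $m^{1+o(1)}(1+\tau)^2\varepsilon^{-2}$. The diameter $D$ may be quasi-polynomial.

\section{Examples}

\subsection{Maze problems}

Let the states be the cells of a connected undirected graph. A move to a neighboring cell succeeds with probability $p>1/2$; otherwise the player stays or lands on another neighbor. A goal is modeled as a cell where the player may choose to remain. The costs are arbitrary. Both the standard and the terrain mazes of \cite{chen2021} have such dynamics.

Two outcomes of a move are at distance at most $2$. Moving along a shortest path reduces the distance to a target by at least $2p-1$ per step in expectation, so $\tau\le2/(2p-1)$. By Proposition~\ref{prop:policy}, we obtain values and a policy with error $\varepsilon/(1-\gamma)$ in time
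$$m^{1+o(1)}(2p-1)^{-2}\varepsilon^{-2}.$$

Grouping states only by their current values cannot give a bound free of the horizon, even without noise.

\begin{proposition}\label{prop:lower}
There are deterministic MDPs, of any sufficiently large size, on which Algorithm 3 of \cite{chen2021} has error at least $H/4$ until it has made more than $\lfloor H/2\rfloor$ global updates. This holds for all schedules, step sizes and bin widths, including adaptive ones.
\end{proposition}

That algorithm thus needs $\Omega(mH)$ time on these instances to find a $\theta$-solution for any $\theta<1/4$.

\subsection{Generative models}

If $P$ is available only through samples, both the number of samples and the time can be made free of polynomial dependence on the horizon.

\begin{proposition}\label{prop:gen}
Let $\varepsilon,\xi\in(0,1)$, and suppose that $V^*$ varies by at most $B\ge1$ over the outcomes of each pair $(s,a)$. Draw $n=\lceil2B^2\varepsilon^{-2}\ln(2N/\xi)\rceil$ samples for each pair, and run Algorithm~\ref{alg:main} on the empirical MDP with $\theta=\varepsilon/(4B)$. This takes time $(Nn)^{1+o(1)}B^2\varepsilon^{-2}$, and $\|V-V^*\|_\infty\le\varepsilon/(1-\gamma)$ with probability at least $1-\xi$.
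\end{proposition}

\section{Discussion}

Adaptive aggregation removes the horizon from the cost of solving an MDP, provided the model is specified only up to a small relative error. The method needs just a logarithmic number of phases, and every step within a phase is an aggregated update.

The result has limits. We do not prove that every unperturbed MDP can be solved to high accuracy in almost-linear time. On a long symmetric random walk, a relative change $\theta$ creates a drift of order $\theta$, which matters unless $\theta$ is below about $H^{-1/2}$. Our bound then gives no gain over value iteration. Replacing $\theta^{-2}$ by a power of $\log(1/\theta)$ would settle the general question. The factor $m^{o(1)}$ from the data structure is also large, and we make no claim about practical speed. Finally, the proof relies on convexity, so it does not apply to two-player games.

\begin{thebibliography}{99}
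\small
\bibitem{bertsekas1989} D.~Bertsekas and D.~Casta\~non. Adaptive aggregation methods for infinite horizon dynamic programming. \emph{IEEE Trans. Automatic Control}, 34, 1989.
\bibitem{brand2024} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow from duality. \emph{FOCS}, 2024.
\bibitem{brand2021} J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.
\bibitem{chen2021} G.~Chen, J.~D. Gaebler, M.~Peng, C.~Sun, and Y.~Ye. An adaptive state aggregation algorithm for Markov decision processes. arXiv:2107.11053, 2021.
\bibitem{chen2022} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
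\bibitem{cohen2017} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. \emph{STOC}, 2017.
\bibitem{cohen2019} M.~B. Cohen, Y.~T. Lee, and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{givan2000} R.~Givan, S.~Leach, and T.~Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 122, 2000.
\bibitem{goyal2023} V.~Goyal and J.~Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 71, 2023.
\bibitem{graur2026} A.~Graur, A.~Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
\bibitem{henzinger2023} M.~Henzinger, B.~Jin, R.~Peng, and D.~P. Williamson. A combinatorial cut-toggling algorithm for solving Laplacian linear systems. \emph{ITCS}, 2023.
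\bibitem{jin2024} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
\bibitem{jin2025} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
\bibitem{maillard2014} O.-A. Maillard, T.~Mann, and S.~Mannor. ``How hard is my MDP?'' The distribution-norm to the rescue. \emph{NIPS}, 2014.
\bibitem{ocinneide1993} C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik}, 65, 1993.
\bibitem{oettli1964} W.~Oettli and W.~Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. \emph{Numerische Mathematik}, 6, 1964.
\bibitem{sidford2018} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
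\bibitem{tsitsiklis1996} J.~N. Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Preliminaries}

Note that $100\le k\le2U$, $k=\log^{O(1)}m$ and $\delta\le1/8$. For $z=(x,y)$ with $x>0$, put $t(z)=\sqrt{y^2+\zeta^2}/x$, so that $\psi=x^2(1+t^2)^{k+1}$. Let
$$\mathcal D=\{u:\ x_i(u)>0\text{ for all }i,\ \ \Psi(u)\le U^4\}.$$
For a change $\Delta$ of the values, let $h_i(\Delta)=z_i(u+\Delta)-z_i(u)$, which does not depend on $u$, and let
$$|\Delta|_i=|\Delta(v_i)-\Delta(v_i^+)|+p_i\,|\Delta(v_i^+)-\Delta(v_i^-)|.$$
The graph of Algorithm~\ref{alg:refresh} has $\|\Delta\|_{\bar\omega}=\sum_i\bar\omega_i|\Delta|_i$. Writing $d=\Delta(v_i^+)-\Delta(v_i)$ and $d'=p_i(\Delta(v_i^-)-\Delta(v_i^+))$, we have $h_i(\Delta)=(d+d',\delta d')$ and $|\Delta|_i=|d|+|d'|$. Hence
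\begin{equation}\label{eq:compare}
\tfrac\delta2\,|\Delta|_i\le\|h_i(\Delta)\|_1\le2\,|\Delta|_i .
\end{equation}

The first lemma says that on $\mathcal D$ every slack dominates its noise.

\begin{lemma}\label{lem:level}
The initial point $u_0$ has $\Psi(u_0)\le5mU^2$ and $U^2\Phi_{U^2}(u_0)\le U^4$, and it lies in $\mathcal D$. The set $\mathcal D$ is compact. For $u\in\mathcal D$, the restriction $V$ of $u$ to $\mathcal S$ satisfies $V\le TV$, and for all $i$,
$$t(z_i)\le\sqrt3,\qquad\frac1{2U}\le x_i\le\frac{U^5}2,\qquad0\le\ln\frac{U^5}{x_i}\le k.$$
\end{lemma}

Let $u^\circ$ minimize $\Psi$ on $\mathcal D$, and write $\Psi^\circ=\Psi(u^\circ)\ge0$. The next lemma is the reason for our choice of $\psi$: its curvature is about the same in all directions.

\begin{lemma}\label{lem:curv}
The function $\psi$ is convex on $\{x>0\}$. Let $z=(x,y)$ have $t(z)\le\sqrt3$, and let $z'=(x',y')$ satisfy $\|z'-z\|_1\le x/K$. Then $0.9x\le x'\le1.1x$, $\omega(z)\le2\omega(z')$, and for all $h\in\mathbb R^2$,
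$$h^\top\nabla^2\psi(z')\,h\ge\frac{\psi(z)}{Kx^2}\|h\|_1^2,\qquad
h^\top\nabla^2f_\mu(z')\,h\le K\omega(z)^2\|h\|_1^2 .$$
\end{lemma}

The last two lemmas give a descent direction far from the minimum, and describe the points close to it.

\begin{lemma}\label{lem:dir}
If $u\in\mathcal D$ and $\Psi(u)-\Psi^\circ\ge2m\mu$, then $\Delta=u^\circ-u$ satisfies
$$\nabla\Phi_\mu(u)^\top\Delta\le-\frac\delta{4K^2}\sum_i\omega(z_i(u))\,|\Delta|_i .$$
\end{lemma}

\begin{lemma}\label{lem:tight}
If $u\in\mathcal D$ and $\Psi(u)-\Psi^\circ<\zeta/4$, then every node owns a constraint with $x_i\le2|y_i|+2\zeta$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{One aggregated update.}
We show by induction that $u\in\mathcal D$ and $\mu\Phi_\mu(u)\le U^4$ throughout. This holds initially by Lemma~\ref{lem:level}. Halving $\mu$ preserves it, because the logarithmic terms are nonnegative on $\mathcal D$.

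Consider a call to \textsc{Cut}. Each $\bar z_i$ was read at a point of $\mathcal D$, so $t(\bar z_i)\le\sqrt3$. Neither edge of constraint $i$ has been reported since then, so \eqref{eq:compare} gives
\begin{equation}\label{eq:stale}
\bar\omega_i\,\|z_i(u)-\bar z_i\|_1\le4\beta .
\end{equation}
Since $\bar\omega_i\ge1/\bar x_i$ and $6\beta\le1/K$, Lemma~\ref{lem:curv} applies with base point $\bar z_i$ to every $z'$ with $\bar\omega_i\|z'-\bar z_i\|_1\le6\beta$. We integrate the Hessian of $f_\mu$ from $\bar z_i$ to $z_i(u)$ and use the Cauchy--Schwarz inequality. For every $\Delta$ this gives
\begin{equation}\label{eq:graderr}
\big|(\nabla\Phi_\mu(u)-g)^\top\Delta\big|\le\sum_iK\bar\omega_i^2\,\|z_i(u)-\bar z_i\|_1\|h_i(\Delta)\|_1\le8K\beta\|\Delta\|_{\bar\omega}=\frac\kappa2\|\Delta\|_{\bar\omega}.
\end{equation}

Suppose that the algorithm shifts by $\Delta=(\beta/\hat\omega)\one_C$. Then $g^\top\Delta\le-\kappa\beta$ and $\|\Delta\|_{\bar\omega}\le\beta$, so $\sum_i\bar\omega_i\|h_i(\Delta)\|_1\le2\beta$. Together with \eqref{eq:stale}, this shows that Lemma~\ref{lem:curv} applies along the whole step. By Taylor's theorem and \eqref{eq:graderr},
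\begin{equation}\label{eq:progress}
\Phi_\mu(u+\Delta)-\Phi_\mu(u)\le-\kappa\beta+\frac{\kappa\beta}2+\frac K2(2\beta)^2=-\frac38\kappa\beta .
\end{equation}
The new slacks lie in $[0.9\bar x_i,1.1\bar x_i]\subset(0,U^5]$. Therefore $\Psi(u+\Delta)\le\mu\Phi_\mu(u+\Delta)\le U^4$, which completes the induction.

\paragraph{The end of a phase.}
Suppose that $\Psi(u)-\Psi^\circ\ge2m\mu$ at a call to \textsc{Cut}. The vector $\Delta=u^\circ-u$ is nonzero and vanishes at $\bot$, so it is nonconstant. By Lemma~\ref{lem:dir}, the bound $\bar\omega_i\le2\omega(z_i(u))$ and \eqref{eq:graderr},
$$\frac{g^\top\Delta}{\|\Delta\|_{\bar\omega}}\le-\frac\delta{8K^2}+\frac\kappa2=-2\alpha\kappa+\frac\kappa2\le-\alpha\kappa .$$
So \textsc{Cut} returns $\hat g/\hat\omega\le-\kappa$, and the phase continues. Every phase thus ends with
\begin{equation}\label{eq:phase}
\Psi(u)-\Psi^\circ<2m\mu .
\end{equation}

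\paragraph{Running time.}
A phase starts with $\Psi(u)-\Psi^\circ\le5m\mu$, by Lemma~\ref{lem:level} for the first phase and by \eqref{eq:phase} for the others. Hence $\Phi_\mu-\Psi^\circ/\mu$ starts at no more than $(5+k)m$. It stays nonnegative, so by \eqref{eq:progress} the number of shifts in the phase is
$$O\Big(\frac{km}{\kappa\beta}\Big)=O\big(m\,\alpha^2k^{11}\delta^{-2}\big)=m^{1+o(1)}\theta^{-2}.$$
There are $O(\log U)$ phases. By Lemma~\ref{lem:level} and the bound $\lambda\psi\le U^4$ on $\mathcal D$, all capacities lie between $U^{-O(1)}$ and $U^{O(1)}$. Proposition~\ref{prop:ds} now bounds the number of refreshes and the total time by $m^{1+o(1)}\theta^{-2}$. Reading $u$ and forming the output take time $m^{1+o(1)}$.

\paragraph{The output.}
By \eqref{eq:phase} and the stopping rule, Lemma~\ref{lem:tight} applies to the final point. So the constraint of each internal vertex has $0<x_i\le2|y_i|+2\zeta$. Replacing $p_i$ by $p_i'$ changes its slack to
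$$x_i-\min\{x_i,2|y_i|\}\in[0,2\zeta].$$
Induction on the height in the tree of $(s,a)$ gives
\begin{equation}\label{eq:root}
0\le P'^\top_{s,a}V-u(o_{s,a})\le2L\zeta .
\end{equation}
Since $|p_i'-p_i|\le2\delta p_i\le2\delta(1-p_i)$, each ratio $P'(s'|s,a)/P(s'|s,a)$ lies between $(1-2\delta)^L\ge1-\theta$ and $(1+2\delta)^L\le1+\theta$.

Let $i$ be the constraint that $s$ owns for action $a$. Then
$$G(s,a):=r(s,a)+\gamma P'^\top_{s,a}V-V(s)=x_i+\gamma\big(P'^\top_{s,a}V-u(o_{s,a})\big)\in[x_i,\,x_i+2L\zeta].$$
Thus $G\ge0$. Under $(P',r')$ the action $\pi(s)$ has gap zero and every other action has gap $G(s,a)\ge0$. So $V$ solves the Bellman equation of $(P',r')$, and $\pi$ is optimal for that MDP.

By Lemma~\ref{lem:tight}, some action at $s$ has $x_i\le2\delta(1-\gamma)|u(o_{s,a})|+2\zeta$. By \eqref{eq:root}, $|u(o_{s,a})|\le\|V\|_\infty+2L\zeta$. As $\pi(s)$ minimizes $G(s,\cdot)$,
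$$r(s,\pi(s))-r'(s,\pi(s))=G(s,\pi(s))\le2\delta(1-\gamma)\|V\|_\infty+(2L+3)\zeta .$$
This proves \eqref{eq:cost}.

Finally, Lemma~\ref{lem:level} gives $V\le TV$, so $V\le V^*\le H$. By \eqref{eq:cost} we also have $V\ge H\min r'\ge-\|V\|_\infty/4-H/2$. These bounds imply $\|V\|_\infty\le H$, and then \eqref{eq:cost} gives $|r'-r|\le\theta$. \qed

\subsection{Proofs of Propositions \ref{prop:value}--\ref{prop:gen}}

Let $T'$ be the Bellman operator of $(P',r')$. Since $P_{s,a}$ and $P'_{s,a}$ both sum to one, for any vector $Y$ and number $c$ we have
\begin{equation}\label{eq:perturb}
|(P'_{s,a}-P_{s,a})^\top Y|\le\theta\sum_{s'}P(s'|s,a)\,|Y(s')-c| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Apply \eqref{eq:perturb} with $Y=V^*$ and $c=P_{s,a}^\top V^*$. This gives $\|T'V^*-V^*\|_\infty\le\theta(1+\sigma)$. Since $V$ is the fixed point of $T'$, it follows that $\|V-V^*\|_\infty\le\theta(1+\sigma)H$. The sign follows from $V\le TV$.
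\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:policy}]
From $V\le TV$ and $\|V\|_\infty\le H$ we get $V(s)\le2+P_{s,a}^\top V$ for all $s,a$. So $V(s_j)+2j$ is a submartingale under every policy. By optional stopping, $V(s')\le V(s'')+2\tau$ whenever $s''$ can be reached from $s'$ in expected time at most $\tau$. Thus $V$ maps the outcomes of each pair into an interval of length $2\tau$. Taking $c$ to be its midpoint in \eqref{eq:perturb}, we obtain
$$r(s,\pi(s))+\gamma P_{s,\pi(s)}^\top V\le V(s)+\theta(1+\tau).$$
Iterating gives $V^\pi\le V+\theta(1+\tau)H$.

For average costs, consider $r(s,a)+P_{s,a}^\top V-V(s)$. It is at least $(1-\gamma)\min V$ for every action. For $a=\pi(s)$ it is at most $(1-\gamma)\max V+\theta(1+\tau)$. Summing along a trajectory shows that the first number is a lower bound on the average cost of every policy, and the second is an upper bound for $\pi$. The submartingale argument also gives $\max V-\min V\le2D$.
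\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\ell=\lfloor H/2\rfloor$. Take two paths $s_\ell\to\dots\to s_0$ and $s'_\ell\to\dots\to s'_0$ with absorbing ends. The cost is $1$ at $s_0'$ and $0$ elsewhere. Add isolated absorbing states to reach the desired size.

The algorithm starts from zero. We claim that after $j$ global updates, $s_i$ and $s_i'$ have equal values for all $i\ge j$. A global update carries the claim from $j$ to $j+1$. An aggregated phase preserves it, because states with equal values share a bin. So $s_\ell$ and $s'_\ell$ have equal values while $j\le\ell$. Their optimal values differ by $\gamma^\ell H\ge(1-\ell/H)H\ge H/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Let $\hat P$ be the empirical kernel. It has at most $Nn$ nonzero entries, each at least $1/n$, which gives the time bound. By Hoeffding's inequality and a union bound, $|(\hat P_{s,a}-P_{s,a})^\top V^*|\le\varepsilon/2$ for all pairs with probability at least $1-\xi$. On this event, \eqref{eq:perturb} with $\hat P$ in place of $P$ gives $\|T'V^*-V^*\|_\infty\le\varepsilon/2+\theta(1+B)\le\varepsilon$.
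\end{proof}

\subsection{Proof of Lemma \ref{lem:level}}

At $u_0$, an internal vertex has $1\le x_i\le L$ and $|y_i|\le\delta L/2$. The constraint of a pair $(s,a)$ has
$$x_i=r(s,a)+2L-\gamma\operatorname{height}(o_{s,a})\in[1,3L],\qquad|y_i|\le3\delta L\le3/8 .$$
Since $\zeta\le1/10$, we get $t(z_i)\le1$ and $\psi(z_i)\le9L^22^{k+1}$ for all $i$. Hence $\Psi(u_0)\le4mLH+18mL^2U^{-9}\le5mU^2$. It follows that $U^2\Phi_{U^2}(u_0)\le5U^3(1+\ln U)\le U^4$ and $u_0\in\mathcal D$.

Now let $u\in\mathcal D$. Positive slacks give $u(o_{s,a})\le P_{s,a}^\top V$ by induction on the height, and so $V\le TV$. Then $V\le H$, and $u\le H$ at every node. All terms of \eqref{eq:Psi} are therefore nonnegative, and each is at most $U^4$. The linear terms give $|u(v)|\le U^4$, so $x_i\le1+2U^4\le U^5/2$. Since $\psi\ge\zeta^2(1+t^2)^k$, the penalty terms give
$$\Big(\frac{1+t(z_i)^2}2\Big)^k\le U^{15}\le2^k .$$
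Thus $t(z_i)\le\sqrt3$ and $x_i\ge\zeta/\sqrt3\ge1/(2U)$. The bounds on the logarithm follow. The set $\mathcal D$ is bounded, and it is closed because its slacks are bounded away from zero. \qed

\subsection{Proof of Lemma \ref{lem:curv}}

Put $\bm t=(y,\zeta)/x\in\mathbb R^2$ and $\varphi(\bm t)=(1+|\bm t|^2)^{(k+1)/2}$, so that $\psi=(x\varphi(\bm t))^2$. Differentiation gives
$$|\nabla\ln\varphi|\le\frac{k+1}2,\qquad\frac{k+1}{1+|\bm t|^2}\,I\preceq\frac{\nabla^2\varphi}\varphi\preceq k(k+1)\,I .$$
Take a direction $h=(ax,bx)$ and let $\rho=|a|+|b|=\|h\|_1/x$. The derivative of $\bm t$ along $h$ is $\dot{\bm t}=(b,0)-a\bm t$. The first derivative of $x\varphi(\bm t)$ is $x\varphi\cdot(a+\nabla\ln\varphi^\top\dot{\bm t})$, and the second is $x\,\dot{\bm t}^\top\nabla^2\varphi\,\dot{\bm t}$. Therefore
$$h^\top\nabla^2\psi\,h=2\psi Q^2,\qquad Q^2:=\big(a+\nabla\ln\varphi^\top\dot{\bm t}\big)^2+\frac{\dot{\bm t}^\top\nabla^2\varphi\,\dot{\bm t}}\varphi\ge0 .$$
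In particular $\psi$ is convex.

Suppose that $|\bm t|\le2$. Then $|\dot{\bm t}|\le2\rho$, so $Q^2\le((k+2)^2+4k(k+1))\rho^2\le6k^2\rho^2$. In the other direction, $|\dot{\bm t}|\le Q$. This gives $|a|\le Q+\frac{k+1}2Q\le kQ$ and $|b|\le|\dot{\bm t}|+2|a|\le3kQ$, so $\rho\le4kQ$. At every point with $|\bm t|\le2$ we thus have
\begin{equation}\label{eq:hess}
\frac{\psi}{8k^2x^2}\|h\|_1^2\le h^\top\nabla^2\psi\,h\le\frac{12k^2\psi}{x^2}\|h\|_1^2 .
\end{equation}

Now write $z'=z+(ax,bx)$ with $|a|+|b|\le1/K$. Then $\bm t'-\bm t=((b,0)-a\bm t)/(1+a)$ has length at most $2/K$. Hence $|\bm t'|\le2$ and $|\ln\varphi(\bm t')-\ln\varphi(\bm t)|\le(k+1)/K\le10^{-3}$. So $x'/x$ and $\psi(z')/\psi(z)$ lie in $[0.9,1.1]$, which gives $\omega(z)\le2\omega(z')$. The two Hessian bounds follow from \eqref{eq:hess} at $z'$, since the logarithmic term of $f_\mu$ contributes at most $\|h\|_1^2/x'^2$. \qed

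\subsection{Proof of Lemma \ref{lem:dir}}

Write $z_i=z_i(u)$, $h_i=h_i(\Delta)$, and
$$W_i=\frac{\lambda\psi(z_i)}\mu,\qquad R_i=\frac{x_i(u^\circ)}{x_i(u)},\qquad\rho_i=\frac{\|h_i\|_1}{x_i(u)},$$
$$E_i=\frac\lambda\mu\big(\psi(z_i+h_i)-\psi(z_i)-\nabla\psi(z_i)^\top h_i\big)\ge0 .$$
The first sum in $\Psi$ is affine, and the barrier has derivative $\sum_i(1-R_i)$ along $\Delta$. Hence
\begin{equation}\label{eq:slope}
-\nabla\Phi_\mu(u)^\top\Delta=\frac{\Psi(u)-\Psi^\circ}\mu+\sum_i(E_i+R_i-1)\ge\sum_i(1+R_i+E_i).
\end{equation}

Both $u$ and $u^\circ$ lie in $\mathcal D$, so $|y_i|\le\sqrt3\,x_i$ at both points. This gives $\rho_i\le3(1+R_i)$. To bound $\sqrt{W_i}\rho_i$ we distinguish two cases.
\begin{itemize}
\item If $\rho_i\le1/K$, Lemma~\ref{lem:curv} gives $E_i\ge W_i\rho_i^2/(2K)$. So $\sqrt{W_i}\rho_i\le1+W_i\rho_i^2\le1+2KE_i$.
\item If $\rho_i>1/K$, the same estimate for the shorter step $h_i/(K\rho_i)$ gives a remainder of at least $W_i/(2K^3)$. By convexity, $E_i$ is at least $K\rho_i$ times that remainder. So $\sqrt{W_i}\rho_i\le\rho_i+W_i\rho_i\le\rho_i+2K^2E_i$.
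\end{itemize}
In both cases,
$$\omega(z_i)\|h_i\|_1=\sqrt{1+W_i}\,\rho_i\le1+2\rho_i+2K^2E_i\le2K^2(1+R_i+E_i).$$
By \eqref{eq:compare}, $\sum_i\omega(z_i)|\Delta|_i\le(4K^2/\delta)\sum_i(1+R_i+E_i)$. Combining this with \eqref{eq:slope} proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:tight}}

Suppose that every constraint owned by some node $v$ has $x_i>2q_i$, where $q_i=\sqrt{y_i^2+\zeta^2}$. Raise $u(v)$ at unit speed by a total of $\zeta/2$. We show that $\Psi$ decreases at rate at least $1/2$.

A constraint owned by $v$ keeps slack at least $2q_i-\zeta/2\ge\frac32q_i$, while $\sqrt{y_i^2+\zeta^2}$ stays at most $\frac32q_i$. So it has $t\le1$ throughout. The other slacks do not decrease, and all slacks stay below $U^5$.

The velocity $(\dot x,\dot y)$ of $z_i$ is a sum over the roles that $v$ plays in constraint $i$. The role $v_i$ contributes $(-1,0)$, the role $v_i^+$ contributes $(1-p_i,-\delta p_i)$, and the role $v_i^-$ contributes $(p_i,\delta p_i)$. There are at most $3m$ roles in all. We have
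$$\nabla\psi=2x(1+t^2)^k\,\big(1-kt^2,\ (k+1)y/x\big).$$
When $t\le1$, a role contributes at most $6kU^52^k$ to the derivative of $\psi$. When $t>1$, the role is $v_i^+$ or $v_i^-$, so $\dot x\ge0$ and $|\dot y|\le\dot x/8$. Its contribution is then at most
$$2x(1+t^2)^k\,\dot x\,\big(1-kt^2+(k+1)t/8\big)\le0 .$$
The derivative of $\Psi$ is therefore at most $-1+18mkU^{-4}\le-1/2$.

The final point lies in $\mathcal D$ and has value at most $\Psi(u)-\zeta/4<\Psi^\circ$, a contradiction. So $v$ owns a constraint with $x_i\le2q_i\le2|y_i|+2\zeta$. \qed

\end{document}
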